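# Sharp Past–Future Correlation Thresholds for Recovering Growing Levels of a Context Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**—The context tree of a stationary ergodic process with finite alphabet is to be recovered, eventually almost surely, up to a level that grows with the sample size $n$ but stays below a small multiple of $\log n$. Every internal node below this level is assumed to have an information gap of at least $n^{-\gamma}$, where $0<\gamma<1$. Talata and Duncan proved such a result for the Bayesian information criterion (BIC) at essentially $\gamma=1/2$, under an exponential mixing condition and a lower bound on the nonzero transition probabilities, and asked whether weaker conditions suffice. Here the admissible dependence is determined exactly in terms of the limiting maximal correlation $\rho_\infty$ between the past and the remote future. A universal scan estimator succeeds whenever $\rho_\infty<\Gamma(1-\gamma/2)^2/\Gamma(1-\gamma)$. On an eight-letter alphabet, no estimator succeeds for all processes once equality is allowed. BIC has the strictly smaller threshold $\cos(\pi\gamma/2)$, which is sharp on eight letters even when the transition probabilities are bounded below. At $\gamma=1/2$ the thresholds are $0.8472\ldots$ and $1/\sqrt2$. The positive results need no mixing rate and no bound on the transition probabilities.

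**Index Terms**—Bayesian information criterion (BIC), context tree, Hilbert's inequality, lower bound, maximal correlation, strong consistency.

## I. INTRODUCTION

Consider a stationary ergodic process $\{X_t,\ t\in\mathbb Z\}$ with values in a finite alphabet $A$, $|A|\ge2$. A string $s$ of length $l(s)$ *precedes* time $t$ if $X_{t-l(s)}^{t-1}=s$. The probability of this event is $Q(s)$, and $Q(a|s)$ is the conditional probability of $X_t=a$ given it. Logarithms are natural, and $\mathrm{KL}$ denotes information divergence.

**Definition 1.1:** A string $s$ is *internal* if $Q(s)>0$ and the conditional law of $X_0$ given $X_{-\infty}^{-1}$ is not almost surely constant on the event that $s$ precedes time $0$. The *context tree* $T_0$ is the complete tree whose nonleaf nodes are the internal strings, the children of $s$ being $as$, $a\in A$.

This model goes back to Rissanen [14]. The truncation of a tree $T$ at level $K$ is written $T|_K$. Thus $T|_K=T_0|_K$ exactly when the two trees have the same nonleaf nodes of length less than $K$. An estimator $\hat T_n$ based on $X_1^n$ *recovers the level* $K(n)$ if, with probability one, $\hat T_n|_{K(n)}=T_0|_{K(n)}$ for all large $n$.

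Let $\mathcal G(s)$ be the family of finite complete trees growing from $s$. Each such tree $S$ is identified with its set of leaves, and $d(S)$ is the length of its longest leaf. Put
$$I(s,S)=\sum_{u\in S}Q(u)\,\mathrm{KL}\big(Q(\cdot|u)\,\|\,Q(\cdot|s)\big).$$

**Definition 1.2:** The *gap* of an internal string $s$ within depth $D$ is
$$\Delta_D(s)=\sup\{I(s,S)/|S|:\ S\in\mathcal G(s),\ d(S)\le D\},$$
and $\Delta(s)=\Delta_\infty(s)$. The *gap condition* for sequences $K(n)$ and $\delta(n)$ is that, for all large $n$,
$$\Delta(s)\ge\delta(n)\quad\text{for every internal } s \text{ with } l(s)<K(n).\tag{1}$$

For Markov order estimation, the consistency of BIC without a bound on the order is due to Csiszár and Shields [5]. For context trees, Csiszár and Talata [6] obtained recovery of every fixed level with candidate depths $o(\log n)$, and Garivier [8] removed the depth restriction for finite $T_0$. Talata and Duncan [17] removed it for all stationary ergodic processes.

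The gap was introduced in [17], where BIC is shown to recover growing levels $K(n)\le\alpha\log n$ with $\delta(n)=(\log^{1+\varepsilon}n)/\sqrt n$. Two assumptions are made there. The nonzero transition probabilities are bounded away from zero, and repeated occurrences of the nodes of $T_0$ obey a one-sided exponential $\psi$-mixing inequality. It is asked in [17, Sec. IV] whether the same rate is attainable under weaker conditions.

Related quantitative results also assume that dependence decays. Garivier and Leonardi [9] bound the underestimation probability under weak non-nullness and a summable continuity rate. Talata [16] obtains divergence rates of order estimators under exponential continuity rates. Belloni and Oliveira [2] treat tree recovery under polynomial $\beta$-mixing. In the other direction, Gallo and Leonardi [7] show that the whole tree is not consistently estimable, in an unbounded Hamming metric, over all ergodic processes. None of these results locates the amount of dependence at which a given recovery rate is lost.

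**Definition 1.3:** Let $\rho(k)$ be the supremum of $|\mathrm{Corr}(f,g)|$ over square-integrable functions $f$ of $X_{-\infty}^0$ and $g$ of $X_k^\infty$. Let $\rho_\infty=\lim_{k\to\infty}\rho(k)$.

Every process that is $\psi$-, $\phi$- or $\rho$-mixing in the usual sense has $\rho_\infty=0$, however slow the rate [3]. The inequality assumed in [17] concerns only particular pairs of events, and no implication between it and a bound on $\rho_\infty$ is claimed.

The main result of this paper identifies the threshold in $\rho_\infty$ for recovering levels $K(n)\le\alpha\log n$, with $\alpha$ small, under (1) with $\delta(n)=n^{-\gamma}$. It is
$$R(\gamma)=\frac{\Gamma(1-\gamma/2)^2}{\Gamma(1-\gamma)},\qquad 0<\gamma<1.\tag{2}$$
Below this value a single estimator always succeeds. If the value itself is allowed, every estimator fails for some eight-letter process. A second result is that the corresponding threshold for BIC is $\cos(\pi\gamma/2)$. In particular, the rate of [17] holds for BIC whenever $\rho_\infty<1/\sqrt2$, and the strict inequality cannot be relaxed.

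Section II states these results as four theorems, Section III proves them, and Section IV discusses their scope.

## II. CONSISTENCY AND INCONSISTENCY RESULTS

For an interval $\mathcal I\subset[1,n]$ of integer times, let $N_{\mathcal I}(ua)$ be the number of $t\in\mathcal I$ such that $t>l(u)$, $u$ precedes $t$, and $X_t=a$. Put $N_{\mathcal I}(u\cdot)=\sum_aN_{\mathcal I}(ua)$. For $\mathcal I=[1,n]$ the counts are written $N_n$, and $\hat p_u(a)=N_n(ua)/N_n(u\cdot)$.

**Definition 2.1:** The *BIC estimator* $\hat T_n^{\rm BIC}$ is any minimizer, over all finite complete trees $T$, of
$$-\sum_{u\in T}\log\mathrm{ML}_u+\frac{|A|-1}{2}\,|T|\log n,\qquad \mathrm{ML}_u=\prod_{a:\,N_n(ua)>0}\hat p_u(a)^{N_n(ua)}.$$

This is the estimator of [17], since splitting a node with no observed child only increases the criterion.

The second estimator inspects all subintervals of the sample, in the spirit of Page's procedure [13]. Let
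$$\Phi(x,y)=x\log(x/y)-x+y,\qquad \Phi(0,y)=y.$$
For $q\in(0,1]$, let $L^+_{\mathcal I}(S,a,q)$ be the sum of $\Phi\big(N_{\mathcal I}(ua),qN_{\mathcal I}(u\cdot)\big)$ over those $u\in S$ with $N_{\mathcal I}(ua)>qN_{\mathcal I}(u\cdot)$. Define $L^-_{\mathcal I}(S,a,q)$ in the same way with the inequality reversed.

**Definition 2.2:** A string $s$ with $l(s)\le\log n$ is *flagged* if there are $S\in\mathcal G(s)$, $a\in A$, $q\in(0,1]$ and intervals $\mathcal I,\mathcal I'\subset[1,n]$ such that
$$\min\{L^+_{\mathcal I}(S,a,q),\,L^-_{\mathcal I'}(S,a,q)\}\ge|S|\log^2n.$$
The *scan estimator* $\hat T_n^{\rm scan}$ is the complete tree whose nonleaf nodes are the suffixes of flagged strings.

The first two theorems form the main result.

**Theorem 2.3:** Let $0<\gamma<1$ and $\rho_\infty<R(\gamma)$. There is $\alpha>0$, depending only on $|A|$, $\gamma$ and $\rho_\infty$, such that $\hat T_n^{\rm scan}$ recovers every level $K(n)\le\alpha\log n$ for which (1) holds with $\delta(n)=n^{-\gamma}$.

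**Proof:** See Section III.

**Theorem 2.4:** Let $|A|=8$ and $0<\gamma<1$. Let $0<\delta(n)\le n^{-\gamma+o(1)}$, and let $D(n)\to\infty$ be a nondecreasing sequence of positive integers. There are a nondecreasing unbounded sequence $K(n)\le D(n)$ and a family of stationary ergodic processes with the following properties.

1. Each member has $\rho_\infty\le R(\gamma)$ and satisfies (1), even with $\Delta_{D(n)}$ in place of $\Delta$.
2. For every estimator $\hat T_n$ there is a member under which, almost surely, $\hat T_n|_{K(n)}\ne T_0|_{K(n)}$ for infinitely many $n$.

**Proof:** See Section III.

The next two theorems locate the threshold of BIC.

**Theorem 2.5:** Let $0<\gamma<1$ and $\rho_\infty<\cos(\pi\gamma/2)$. Then the conclusion of Theorem 2.3 holds for $\hat T_n^{\rm BIC}$.

**Proof:** See Section III.

**Theorem 2.6:** Let $A$, $\gamma$, $\delta(n)$ and $D(n)$ be as in Theorem 2.4. There are a nondecreasing unbounded sequence $K(n)\le D(n)$ and a stationary ergodic process with the following properties.

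1. It has $\rho_\infty\le\cos(\pi\gamma/2)$, all its transition probabilities are at least $1/32$, and it satisfies (1), even with $\Delta_{D(n)}$ in place of $\Delta$.
2. Almost surely, $\hat T_n^{\rm BIC}|_{K(n)}\ne T_0|_{K(n)}$ for infinitely many $n$.

**Proof:** See Section III.

**Remark 2.7:** The Weierstrass products give
$$R(\gamma)=\prod_{k\ge1}\Big(1-\frac{\gamma^2}{(2k-\gamma)^2}\Big),\qquad \cos\frac{\pi\gamma}2=\prod_{k\ge1}\Big(1-\frac{\gamma^2}{(2k-1)^2}\Big).$$
Hence $R$ is decreasing, and $\cos(\pi\gamma/2)<R(\gamma)<1$ on $(0,1)$. The threshold of BIC is therefore suboptimal for every $\gamma$.

**Remark 2.8:** The rate $\delta(n)=(\log^{1+\varepsilon}n)/\sqrt n$ is covered by all four theorems with $\gamma=1/2$, where $R(1/2)=\Gamma(3/4)^2/\sqrt\pi=0.8472\ldots$. In [17] the gap is required only at length $K(n)-1$. This implies (1) when $K$ increases by unit steps and $\delta$ eventually decreases to zero. The examples satisfy the requirement at all lengths below $K(n)$.

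## III. CONSISTENCY AND INCONSISTENCY PROOFS

The letters $C,c$ denote positive constants that may change from line to line and do not depend on the sample size, the string or the tree. Four lemmas are stated first and proved in that order. The theorems are then deduced from them.

Given a filtration $(\mathcal F_t)$ to which $X$ is adapted, put $P_t(a)=\mathbb P(X_t=a\,|\,\mathcal F_{t-1})$. Let $\Lambda_{\mathcal I}(ua)$ be the sum of $P_t(a)$ over the times counted in $N_{\mathcal I}(u\cdot)$. Unless stated otherwise, $\mathcal F_t$ is generated by $X_{-\infty}^t$.

**Lemma 3.1:** Fix a string $s$, integers $i\ge1$ and $M\ge16$, and $z>0$. With probability at least $1-|A|e^{-z}$,
$$\sum_{u\in S,\,a\in A}\Phi\big(N_{\mathcal I}(ua),\Lambda_{\mathcal I}(ua)\big)\le C(|S|\log\log M+z)$$
for all $S\in\mathcal G(s)$ and all $\mathcal I=[i,n]$ with $n\le M$. Here $C$ depends only on $|A|$.

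**Lemma 3.2:** Let $0<\sigma<1$ and $0\le r<R(\sigma)$. There are $C,c>0$, depending only on $\sigma$ and $r$, such that every stationary $\{0,1\}$-valued process $Y$ with $\rho_Y(1)\le r$ and $\mu=\mathbb P(Y_0=1)>0$ satisfies
$$\mathbb P(Y_1=\dots=Y_n=0)\le C(n\mu^{1/\sigma})^{-c}.$$

**Lemma 3.3:** Suppose $\rho(k)\le\cos(\pi\kappa/2)$ for some $k$ and some $0<\kappa<1$. There is $C=C(k,\kappa)$ such that, for every real-valued $f_t=f(X_{t-\ell+1}^t)$,
$$\mathbb E\max_{n\le M}\Big(\sum_{t=1}^n(f_t-\mathbb Ef_t)\Big)^2\le C\ell^\kappa M^{2-\kappa}\,\mathrm{Var}f_0.$$

The last lemma concerns a construction shared by the two examples. The alphabet is $\{0,1\}\times\{-1,1\}^2$, and $X_t=(W_t,V_t,Z_t)$. Fix $\theta\in\{0,1\}$ and integers $i_1=2$, $i_{j+1}\ge4i_j$. For $j\ge1$, *stage* $j$ consists of a number $\zeta_j\in[0,1]$ and a stationary $\{-1,1\}$-valued process $Y^{(j)}$, subject to three requirements.

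- (a) $\rho_{Y^{(j)}}(k)\to0$ as $k\to\infty$.
- (b) If $\theta=1$, then $\zeta_j>0$ and every finite pattern of $Y^{(j)}$ has positive probability.
- (c) If $\zeta_j=0$, then $Y^{(j)}\equiv-1$.

Let $\zeta_0=1$, and let $Y^{(0)}$ consist of independent fair signs. Let $W$, $U$ and $G$ be i.i.d. sequences, where $W_t$ is a fair bit, $U_t$ is uniform on $[-1,1]$, and $\mathbb P(G_t=g)=3\cdot4^{-g}$ for $g\ge1$. All these processes are independent.

Let $\tau_t$ be the number of consecutive zeros of $W$ immediately before time $t$, and put $B_t=2W_{t-\tau_t-2}-1$. Time $t$ has *type* $j\ge1$ if $\tau_t=i_j$, and type $0$ otherwise. At a time of type $j\ge0$, set
$$V_t=\mathrm{sgn}\big(\zeta_j(W_{t-G_t}-\tfrac12)-U_t\big),\qquad Z_t=B_t^{\theta}\,Y_t^{(j)}.\tag{3}$$
A string is *$j$-critical* if it has positive probability and its $W$-part is $10^{i_j}$. The estimators will err at critical strings. The coordinate $V$ serves only to give the other internal strings a sufficient gap.

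**Lemma 3.4:** The process (3) is stationary, has $\rho_\infty\le\limsup_j\rho_{Y^{(j)}}(1)$, and is ergodic if this bound is less than $1$. For every $j$ there is $c_j>0$, depending only on $i_1,\dots,i_j$ and the stages before $j$, such that the following hold with $Y=Y^{(j)}$ and $D=4i_j$.

1. If $s$ is internal and not $j$-critical, and $l(s)\le i_j+1$, then $\Delta_D(s)\ge c_j$.
2. If $s$ is $j$-critical and $\theta=1$, then $\Delta_D(s)\ge c_j(\mathbb EY_0)^2$.
3. If $s$ is $j$-critical, $\theta=0$ and $\mu=\mathbb P(Y_0=1)\in(0,1/2]$, then
$$\Delta_D(s)\ge c_j\,\mu\,\big(\mathbb P(Y_0=1\,|\,Y_{-i_j-2}=1)-\mu\big)^2.$$

**Proof of Lemma 3.1:** The method of mixtures [15] is used; related bounds for a single string appear in [9]. Let $k=\lceil\log_2M\rceil$. Consider the grid consisting of $0$, the numbers $-2^h$ for integers $-k\le h\le0$, and the numbers $2^h$ for integers $h\ge-k$. Give a grid point $\lambda$ the weight $[(2k+4)\max(1,\lambda)]^{-1}$. The weights sum to $1$.

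For an integer $x\in[0,M]$ and a real $y\in(0,M]$, the concave function $F(\lambda)=\lambda x-(e^\lambda-1)y$ has supremum $\Phi=\Phi(x,y)$ at $\lambda^*=\log(x/y)$. Some grid point satisfies
$$F(\lambda)-\log\max(1,\lambda)\ge\Phi/4-1,\tag{4}$$
as the following three cases show.

- If $\lambda^*\le-1$, then $\Phi\le y$ and $F(-1)\ge(1-2/e)y\ge y/4$.
- If $|\lambda^*|<2^{-k}$, then $\Phi\le|\lambda^*||x-y|\le1$, and $\lambda=0$ works.
- Otherwise a grid point $\lambda$ lies between $\lambda^*/2$ and $\lambda^*$, and $F(\lambda)\ge\Phi/2$ by concavity. If $\lambda>1$, then $\Phi\ge x(\lambda^*-1)\ge\lambda-1$, so $\log\lambda\le\Phi/4+1$.

Inequality (4) is trivial for $x=y=0$, and $\Lambda_{\mathcal I}(ua)=0$ implies $N_{\mathcal I}(ua)=0$ almost surely.

Fix $a$, $S$ and grid points $\lambda_u$, $u\in S$. At most one $u\in S$ precedes any given time. Therefore
$$\exp\sum_{u\in S}\big[\lambda_uN_{[i,n]}(ua)-(e^{\lambda_u}-1)\Lambda_{[i,n]}(ua)\big]$$
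is a supermartingale in $n$ starting from $1$. Mix over the $\lambda_u$ with the product weights and over $S$ with weights $4^{-|S|}$. The latter sum to at most $1$, since $S$ has a prefix code using one bit for each of its fewer than $2|S|$ nodes. By Ville's inequality, the mixture stays below $e^z$ with probability at least $1-e^{-z}$. Apply (4) to each leaf and sum over $a$. ∎

**Proof of Lemma 3.2:** For $0<\beta<1$, the best constant in
$$\Big|\int_0^\infty\!\!\int_0^\infty g(x)\tilde g(y)\,\beta(1-\beta)(x+y)^{\beta-2}\,dx\,dy\Big|\le R(\beta)\,\|g\|\,\|\tilde g\|,\tag{5}$$
with norms in $L^2(\beta x^{\beta-1}dx)$, is the one displayed. Indeed, in $L^2(dx)$ the kernel becomes
$$k(x,y)=(1-\beta)(xy)^{(1-\beta)/2}(x+y)^{\beta-2}.$$
It is positive, symmetric and homogeneous of degree $-1$. By [10, Th. 319], its norm is $\int_0^\infty k(1,y)y^{-1/2}dy$, and this beta integral equals $R(\beta)$.

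Let $p(n)$ be the probability of a one in $[1,n]$, with $p(0)=0$. By stationarity, $p$ is nondecreasing and concave. Given finitely many reals $c_i$ and positive integers $x_i$, define
$$\mathcal L(f)=\sum_{i,j}c_ic_j\big[f(x_i)+f(x_j)-f(x_i+x_j)-rf(\min(x_i,x_j))\big].$$
Apply the correlation bound to the two variables
$$\sum_ic_i\mathbb 1\{\text{a one in }(-x_i,0]\}\quad\text{and}\quad\sum_ic_i\mathbb 1\{\text{a one in }[1,x_i]\}.$$
They have equal means and second moments, so
$$\mathcal L(p)\le\Big(\sum_ic_ip(x_i)\Big)^2.\tag{6}$$

The key claim is that there is an integer $L=L(\sigma,r)$ such that
$$p(t)\le1/L\ \Longrightarrow\ p(\lambda t)\ge\lambda^\sigma p(t)\ \text{ for some }\lambda\in\{2,\dots,L\}.\tag{7}$$
Suppose not, and for each $L$ take a process and an integer $t\ge1$ violating (7). The functions $x\mapsto p(xt)/p(t)$ are bounded by $x$, so a subsequence converges pointwise on the nonnegative integers. The limit $f$ is nondecreasing and concave, with $f(0)=0$, $f(1)=1$ and $f(x)\le x^\sigma$. Apply (6) at the points $tx_i$ and divide by $p(t)\to0$. This gives
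$$\mathcal L(f)\le0\quad\text{for every choice of the }c_i\text{ and }x_i.\tag{8}$$

Extend $f$ by linear interpolation, and put $\beta=\limsup_{t\to\infty}\log f(t)/\log t\in[0,\sigma]$. The $c_i,x_i$ can be chosen so that $\mathcal L(x\mapsto x^\beta)>0$. For $\beta=0$ one term suffices, as $r<1$. For $\beta>0$, put $g=\sum_ic_i\mathbb 1_{(0,x_i]}$. Then $\mathcal L(x\mapsto x^\beta)$ is the integral in (5) with $\tilde g=g$, minus $r\|g\|^2$. The choice is possible because $r<R(\sigma)\le R(\beta)$, step functions with rational breakpoints are dense, and a dilation makes the breakpoints integers.

Fix this choice and write $\mathcal L(f)=\sum_xa_xf(x)$, a finite sum over positive integers. There is $c_0>0$ with $\sum_xa_xx^b\ge c_0$ for all $b>\beta$ close to $\beta$. Applying (8) at the points $\lfloor t\rfloor x_i$ and using concavity gives
$$\sum_xa_xf(tx)\le Cf(t)/t\qquad(t\ge1).$$
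Let $H(y)=\int_y^\infty f(t)t^{-b-1}dt$, which is finite. Integrate the last inequality against $t^{-b-1}dt$ over $[y,\infty)$. Since
$$\int_y^\infty f(tx)t^{-b-1}dt=x^bH(xy),\qquad 0\le H(y)-H(xy)\le(x\log x)f(y)y^{-b},$$
the result is $c_0H(y)\le Cf(y)y^{-b}+CH(y)/y$. Thus, for large $y$,
$$H(y)\le C_1f(y)y^{-b}=-C_1yH'(y),$$
with $C_1$ independent of $b$. Hence $H(y)=O(y^{-1/C_1})$. As $H(y)\ge f(y)y^{-b}/b$, it follows that $\beta\le b-1/C_1$. This is false for $b$ close to $\beta$, and (7) is proved.

Iterate (7) from $t=1$. All iterates satisfy $p(t)\ge\mu t^\sigma$, so the iteration stops at some $t_*\le\mu^{-1/\sigma}$ with $p(t_*)>1/L$. For $v=1-p$ and $t\ge t_*$, the correlation bound gives
$$v(2t)\le v(t)^2+r\,v(t)p(t)\le\big(1-(1-r)/L\big)v(t).$$
Repeated doubling completes the proof. ∎

**Proof of Lemma 3.3:** The argument is a quantitative form of the classical one of Helson and Szegő [11]; see also [4]. Put $r=\cos(\pi\kappa/2)$ and $m=\ell+k$. Let $\nu$ be the spectral measure of the centered sequence $(f_{jm})_j$, which may be assumed nonzero. The correlation bound implies
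$$2\Big|\int zP_1P_2\,d\nu\Big|\le r\int(|P_1|^2+|P_2|^2)\,d\nu\tag{9}$$
for all polynomials $P_1,P_2$ in $z$ on the unit circle. This property is preserved by rotating and averaging measures. It therefore holds for the continuous positive density $w(z)=\mathcal P[\nu](bz)$, where $b<1$ and $\mathcal P$ is the Poisson integral.

Every $F\in H^1$ is a product of two $H^2$ functions of boundary modulus $|F|^{1/2}$. Hence $|\int zFw|\le r\int|F|w$. By the Hahn–Banach theorem there is $g$ with $|g|\le r$ such that $h=(1-g)w$ annihilates $zH^1$. Thus $h\in H^\infty$, and
$$\mathrm{Re}\,h\ge(1-r)w,\qquad|\arg h|\le\arcsin r=\pi(1-\kappa)/2,\qquad|h(0)|\le2\,\mathrm{Var}f_0.$$
The sector is convex, so the bound on the argument holds throughout the disk. Then $h^{1/(1-\kappa)}$ has nonnegative real part, and Schwarz's lemma gives $|h(x)|\le|h(0)|(2/(1-x))^{1-\kappa}$ for $0\le x<1$. Letting $b\to1$ yields
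$$\mathcal P[\nu](x)\le C(1-x)^{\kappa-1}\mathrm{Var}f_0.$$

For $x=1-1/n$ and $|z|=1$,
$$\Big|\sum_{j=0}^{n-1}z^j\Big|^2\le\frac{9n(1-x^2)}{|1-xz|^2}.$$
So a sum of $n$ consecutive terms of $(f_{jm})$ has variance at most $Cn^{2-\kappa}\mathrm{Var}f_0$. Splitting into residue classes modulo $m$ gives
$$\mathrm{Var}(f_1+\dots+f_n)\le Cm^\kappa n^{2-\kappa}\mathrm{Var}f_0,$$
which is trivial for $n<m$. Finally, decompose $[1,n]$ into dyadic intervals. The $L^2$ norm of the maximal centered partial sum is at most
$$C(m^\kappa\mathrm{Var}f_0)^{1/2}\sum_{2^i\le M}(M/2^i)^{1/2}2^{i(1-\kappa/2)}\le C(m^\kappa M^{2-\kappa}\mathrm{Var}f_0)^{1/2}.\qquad∎$$

**Proof of Lemma 3.4:** Two standard facts are used here and below.

- By the Csáki–Fischer theorem, $\rho(k)$ for a countable collection of independent processes is the supremum of their individual coefficients [3, Sec. 5].
- Suppose that resampling the past changes the future only on an event of probability $\varepsilon$ that is independent of the past. Then the $\phi$-coefficient is at most $\varepsilon$, so the maximal correlation is at most $2\sqrt\varepsilon$ [3, (1.13)].

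The variables $(W_t,\tau_t,B_t,W_{t-G_t},U_t)$, $t\ge k$, do not involve times $\le0$ unless $W_2=\dots=W_{k-1}=0$ or $G_t\ge t$ for some $t\ge k$. The probability of this tends to zero. The two facts and (a) give the bound on $\rho_\infty$. Stationarity is clear, and $\rho_\infty<1$ implies ergodicity [3, Sec. 2.5].

Let $E,E'$ be disjoint events, determined by $X_{-D}^{-1}$, on which $s$ precedes time $0$. Take the full tree of depth $D$ growing from $s$. Convexity and Pinsker's inequality give, for any $A'\subset A$,
$$\Delta_D(s)\ge8^{-D}\min\{\mathbb P(E),\mathbb P(E')\}\big(\mathbb P(X_0\in A'|E)-\mathbb P(X_0\in A'|E')\big)^2.\tag{10}$$

Let $Q(s)>0$ and $l(s)\le i_j+1$. For a binary word $w$ with $l(w)+l(s)\le D$, let $E(w)$ be the event that $s$ precedes time $0$ and $W$ reads $w$ immediately to its left. Call $w$ *admissible* if it forces type $0$ at all times of $s$ up to and including the first with $W_t=1$, or at all times of $s$ if there is none. The types of the remaining times of $s$ are determined by $s$ and are less than $j$.

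For admissible $w$, the event $E(w)$ is independent of $Y^{(j)}$. Given $W$, the $V_t$ are independent and take either value with probability at least $1/4$. The values required of $Y^{(0)},\dots,Y^{(j-1)}$ have positive probability, by (b) if $\theta=1$ and by $Q(s)>0$ if $\theta=0$. Only finitely many patterns are involved. So $\mathbb P(E(w))$ has a positive lower bound depending only on $i_1,\dots,i_j$ and the earlier stages.

For claim 1, use the words $110^{i_j+1}$ and $010^{i_j+1}$. They are admissible, because the run lengths they produce lie strictly between $i_j$ and $4i_j$. Time $0$ has the same type $h<j$ on both events. Also $\zeta_h>0$, since otherwise (b) and (c) would make $s$ noninternal. The two words differ at time $-g$, where $g=l(s)+i_j+3\le D$. By (3), the conditional means of $V_0$ differ by at least
$$\zeta_h\big(\mathbb P(G_0=g)-\mathbb P(G_0>g)\big)=2\zeta_h4^{-g}.$$
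Now apply (10).

For claim 2, use the admissible words $11$ and $10$. The conditional means of $Z_0$ are $\mathbb EY_0$ and $-\mathbb EY_0$.

For claim 3, use the admissible word $w=10^{i_j}1$. On $E(w)$ the times $-i_j-2$ and $0$ both have type $j$. Split $E(w)$ according to $Z_{-i_j-2}=Y_{-i_j-2}$. The smaller part has probability $\mu\,\mathbb P(E(w))$. The two conditional probabilities of $Z_0=1$ differ by $|\mathbb P(Y_0=1|Y_{-i_j-2}=1)-\mu|/(1-\mu)$, and (10) applies again. ∎

The two consistency theorems share a reduction. Let $M$ run through the large powers of $2$, let $n\in[M,2M]$, and let $\alpha\le1$. There are $O(M^{\alpha\log|A|})$ strings of length below $\alpha\log2M$. By the Borel–Cantelli lemma with $\alpha$ small, it suffices to bound by $CM^{-c}$ the probability that a given relevant string causes an error for some such $n$.

An internal string is relevant only if $\Delta(s)\ge(2M)^{-\gamma}$. For such a string, fix $S\in\mathcal G(s)$ with
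$$I:=I(s,S)\ge|S|M^{-\gamma}/4.\tag{11}$$
Put $\ell=d(S)+1$, $p=Q(\cdot|s)$ and $p_u=Q(\cdot|u)$, and omit leaves of probability zero from sums. Since $I\le\log|A|$,
$$|S|\le CM^\gamma,\qquad\ell\le l(s)+|S|\le C|S|\log M.\tag{12}$$

**Proof of Theorem 2.3:** First, false flags are excluded. A string of probability zero is almost surely never flagged. If $Q(s)>0$ and $s$ is not internal, then $\Lambda_{\mathcal I}(ua)=Q(a|s)N_{\mathcal I}(u\cdot)$ for every extension $u$ of $s$. The function $\Phi(x,\cdot)$ decreases up to $x$ and increases afterwards. Hence the sum in Lemma 3.1 dominates $L^+_{\mathcal I}$ if $q\ge Q(a|s)$, and dominates $L^-_{\mathcal I}$ if $q\le Q(a|s)$.

Apply that lemma with $M=n$ and $z=(3+\log|A|)\log n$, to all starting times and all such $s$ with $l(s)\le\log n$. Its bound is $C|S|\log n<|S|\log^2n$, and it fails with total probability $O(n^{-2})$. So eventually only internal strings are flagged, and their suffixes are internal too.

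It remains to flag a string $s$ satisfying (11). Choose $\sigma\in(\gamma,1)$, $r$ and $k$ with $\rho(k)\le r<R(\sigma)$. Choose $a$ with $\sum_uQ(u)\Phi(p_u(a),p(a))\ge I/|A|$, and put
$$J^\pm(q)=\sum_{u:\ \pm(p_u(a)-q)>0}Q(u)\,\Phi(p_u(a),q).$$
These functions are continuous on $(0,1]$, and their sum is minimized at $q=p(a)$. Also $J^-(q)\le q$ and $J^+(1)=0$. Therefore some $q$ satisfies
$$J:=J^+(q)=J^-(q)\ge c|S|M^{-\gamma},\qquad q\ge J\ge1/M.$$

Fix a sign. If time $t$ is preceded by a leaf $u$ appearing in $J^\pm(q)$, put
$$f_t=\mathbb 1\{X_t=a\}\log\frac{p_u(a)}q-p_u(a)+q,$$
and otherwise put $f_t=0$. Almost surely $f_t$ is finite and at most $1+\log M$, and $\mathbb Ef_t=J$. By the variational formula for $\Phi$ in the proof of Lemma 3.1, restricted to $\lambda$ of the chosen sign,
$$\sum_{t\in\mathcal I}f_t\le L^\pm_{\mathcal I}(S,a,q)\qquad(\mathcal I\subset[\ell,M]).$$
It therefore suffices to find such an interval with sum at least $b=|S|\log^2(2M)$.

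Let $F_m$ be the largest sum of $f_t$ over a subinterval of $[1,m]$, the empty interval included. Put $\mu_m=\mathbb P(F_m\ge b)$ and $e_m=\mathbb E(F_m-b)_+$. If $F'_m$ is the corresponding maximum for $(m,2m]$, then $F_{2m}\le F_m+F'_m$, so
$$(F_{2m}-b)_+\le(F_m-b)_++(F'_m-b)_++b\,\mathbb 1\{F_{2m}\ge b\}.$$
Thus $e_{2m}\le2e_m+b\mu_{2m}$. Moreover, $e_1=0$ and $e_m\ge mJ-b$. With $h=\lceil\log_2(2b/J)\rceil=O(\log M)$, it follows that
$$J/2\le2^{-h}e_{2^h}\le b\sum_{i=1}^h2^{-i}\mu_{2^i}.$$
Consequently some $m$ satisfies
$$\mu_m\ge c\,mM^{-\gamma}/\log^3M.$$
This forces $m=o(M)$. Since $\mu_m>0$, it also forces $m\ge b/(1+\log M)\ge c\ell$, by (12).

Place at least $cM/m$ intervals of length $m$ in $[\ell,M]$, with starting points $m+\ell+k$ apart. For each, take the indicator that it contains a subinterval with sum at least $b$. These indicators are consecutive terms of a stationary process with mean $\mu_m$ and lag-one coefficient at most $r$. By Lemma 3.2, they all vanish with probability at most
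$$C\big((M/m)\mu_m^{1/\sigma}\big)^{-c}\le C\big(M^{1-\gamma/\sigma}/\log^{3/\sigma}M\big)^{-c}.$$
This is bounded by a negative power of $M$, with exponent depending only on $\gamma,\sigma,r$. Applying it to both signs proves the theorem. ∎

For the two theorems on BIC, let
$$\mathrm{Gain}_n(s,S)=\sum_{u\in S}\log\mathrm{ML}_u-\log\mathrm{ML}_s.$$
Let $\partial$ be the set of times counted in $N_n(s\cdot)$ but in no $N_n(u\cdot)$, $u\in S$. These times lie in $(l(s),l(s)+|S|)$. From the definitions,
$$\mathrm{Gain}_n(s,S)=\min_{p'}\Big[\sum_{u\in S,\,a\in A}\Phi\big(N_n(ua),N_n(u\cdot)p'(a)\big)-\sum_{t\in\partial}\log p'(X_t)\Big],\tag{13}$$
where $p'$ ranges over distributions on $A$ and the minimum is attained at $\hat p_s$. The additivity of BIC has two consequences.

- If $s$ is a nonleaf node of $\hat T_n^{\rm BIC}$, then $\mathrm{Gain}_n(s,S)\ge\frac14|S|\log n$ for some $S\in\mathcal G(s)$ with $|S|\ge2$.
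- If $s$ is a leaf of $\hat T_n^{\rm BIC}$, then $\mathrm{Gain}_n(s,S)\le|A||S|\log n$ for every $S\in\mathcal G(s)$.

**Proof of Theorem 2.5:** An error below level $K(n)$ requires a noninternal string that is a nonleaf node of the estimate, or an internal string that is a leaf of it.

Let $s$ be noninternal. It may be assumed that $Q(s)>0$, since otherwise all gains vanish almost surely. Use $p'=Q(\cdot|s)$ in (13). The first sum is controlled by Lemma 3.1. For the second, note that
$$\mathbb E\prod_{t=l(s)+1}^{l(s)+m}P_t(X_t)^{-1}\le|A|^m.$$
By Markov's inequality and a union bound over $m$, with probability at least $1-e^{-z}$ the times in $\partial$ contribute at most $|S|\log(2|A|)+z$, for all $S$. Take $z=c\log M$ with $c=c(|A|)$ small. Outside an event of probability $CM^{-c}$, all gains for $n\le2M$ are then below $\frac14|S|\log M$.

Now let $s$ and $S$ satisfy (11), and choose $\kappa\in(\gamma,1)$ with $\rho_\infty<\cos(\pi\kappa/2)$. For distributions $x,y$ on $A$, put
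$$\chi(x,y)=\sum_a\frac{(x(a)-y(a))^2}{x(a)+y(a)},\qquad h^2(x,y)=\sum_a\big(\sqrt{x(a)}-\sqrt{y(a)}\big)^2,$$
with $0/0=0$. Let $J=\sum_uQ(u)\chi(p_u,p)$.

A symbol with $Q(sa)<1/M$ contributes at most $Q(sa)\log(1/Q(sa))\le(\log M)/M$ to $I$. For $x\le1$ and $y\ge1/M$, treating $x\le2y$ and $x>2y$ separately gives $\Phi(x,y)\le6(\log M)(x-y)^2/(x+y)$. Hence
$$J\ge c|S|M^{-\gamma}/\log M.\tag{14}$$
Since $\chi\le2h^2$ and $h^2\le\mathrm{KL}$, the triangle inequality for $h$ and (13) yield
$$4\,\mathrm{Gain}_n(s,S)\ge\sum_uN_n(u\cdot)\chi(\hat p_u,p)-4N_n(s\cdot)h^2(\hat p_s,p).\tag{15}$$

Put $g_{ua}=(p_u(a)-p(a))/(p_u(a)+p(a))$. If $u\in S$ precedes $t$, let
$$f_t=\sum_a\Big[2g_{ua}\big(\mathbb 1\{X_t=a\}-p(a)\big)-g_{ua}^2\big(\mathbb 1\{X_t=a\}+p(a)\big)\Big],$$
and otherwise let $f_t=0$. Then $|f_t|\le6$, $\mathbb Ef_t=J$ and $\mathbb Ef_t^2\le18J$. Because $(x-y)^2/(x+y)\ge2g(x-y)-g^2(x+y)$ for every $g$, the sum in (15) is at least $\sum_{t=\ell}^nf_t-6\ell$.

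For the last term in (15), put $n'=n-l(s)$. The Euclidean triangle inequality gives
$$N_n(s\cdot)h^2(\hat p_s,p)\le4\sum_a\Big(\sqrt{N_n(sa)}-\sqrt{n'Q(sa)}\Big)^2\le4\sum_a\frac{(N_n(sa)-n'Q(sa))^2}{n'Q(sa)}.$$
Apply Lemma 3.3 to $f_t$ and to the indicators of the strings $sa$. By (12) and (14), outside an event of probability
$$C\ell^\kappa M^{-\kappa}/J\le CM^{\gamma-\kappa}\log^2M,$$
all $n\in[M,2M]$ satisfy $\sum_{t=\ell}^nf_t\ge MJ/2$ and $N_n(s\cdot)h^2(\hat p_s,p)\le MJ/100$. As $\ell=o(MJ)$, (15) then gives $\mathrm{Gain}_n(s,S)\ge MJ/16>|A||S|\log n$. So $s$ is not a leaf of the estimate. ∎

In both examples the stages are chosen inductively. Put $\gamma_j=\gamma(1-2^{-j})$. Given $i_j$ and the earlier stages, stage $j$ depends on a large integer $M$, which is then taken as $i_{j+1}$. Set
$$K(n)=i_j+2\quad\text{for }i_{j+1}\le n<i_{j+2},$$
and $K(n)=0$ for $n<i_2$. It will be checked that the internal $j$-critical strings satisfy
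$$\Delta_{4i_j}(s)\ge M^{-\gamma_j-o(1)}\qquad(M\to\infty).\tag{16}$$
Take $M$ so large that $M\ge4i_j$, $D(M)\ge4i_j$, and both $c_j$ and the bound (16) exceed $\sup_{n\ge M}\delta(n)$. This is possible because $\gamma_j<\gamma$. Lemma 3.4 then gives (1) with $\Delta_{D(n)}$, whatever the later stages are.

**Proof of Theorem 2.4:** Take $\theta=0$. At stage $j$ put $\sigma=\gamma_j$, $L=\lceil M\log M\rceil$ and $b(x)=x^\sigma-(x-1)^\sigma$. For positive integers $z$, define
$$w_1(z)=\big(b(z)-b(z+1)\big)\mathbb 1\{z\le L\},\qquad w_2(z)=3L^{\sigma-2}(1-1/L)^{z-1}.$$
Let $w=w_1+w_2$, $\bar w(x)=\sum_{z\ge x}w(z)$ and $\Sigma=\sum_{x\ge1}\bar w(x)$. Using $b(L+1)\le L^{\sigma-1}$ and $(1-1/L)^{L-1}\ge1/e$, one obtains
$$\bar w(x)\ge b(x)\ \ (x\le L),\qquad1\le\bar w(1)\le4,\qquad3L^\sigma\le\Sigma\le4L^\sigma.\tag{17}$$
Let $Y$ be the stationary renewal process with interarrival law $w/\bar w(1)$, equal to $1$ at renewals and to $-1$ elsewhere. Its interarrival tail is geometric beyond $L$. So $Y$ is a function of a finite irreducible aperiodic Markov chain, and (a) holds.

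Let $1-x$ be the last renewal time at or before $0$, and let $y$ be the first one after $0$. The past and the future of $Y$ depend on each other only through $(x,y)$. This pair has law $w(x+y-1)/\Sigma$, with both marginals equal to $\bar w/\Sigma$. Thus $\rho_Y(1)$ is the norm, on centered functions, of the associated conditional expectation operator $\Pi$ on $L^2(\bar w/\Sigma)$.

Write $\Pi=\Pi_1+\Pi_2$ according to $w=w_1+w_2$. The operator $\Pi_2$ has rank one. The kernel $w_1(x+y-1)$ vanishes unless $x,y\le L$. Where it is nonzero, it equals the integral of the kernel in (5), with $\beta=\sigma$, over $[x-1,x]\times[y-1,y]$. Hence (5) and (17) give $\|\Pi_1\|\le R(\sigma)$.

For a centered $f\ne0$, some nonzero function $a_1+a_2f$ is annihilated by $\Pi_2$. Since $\Pi1=1$ and $\Pi f$ is centered,
$$a_1^2+a_2^2\|\Pi f\|^2\le R(\sigma)^2\big(a_1^2+a_2^2\|f\|^2\big).$$
As $R(\sigma)<1$, this forces $a_2\ne0$ and $\|\Pi f\|\le R(\sigma)\|f\|$. Therefore $\rho_Y(1)\le R(\gamma_j)$.

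The family is indexed by $\omega\in\{0,1\}^{\mathbb N}$. If $\omega_j=1$, take $Y^{(j)}=Y$ and $\zeta_j=M^{-2}$. If $\omega_j=0$, take $Y^{(j)}\equiv-1$ and $\zeta_j=0$. The same $M$ is used for all of the finitely many values of $\omega_1,\dots,\omega_j$, so $K(n)$ does not depend on $\omega$. By Lemma 3.4, every member is ergodic with $\rho_\infty\le R(\gamma)$.

If $\omega_j=0$, no $j$-critical string is internal. If $\omega_j=1$, then $\mu=\bar w(1)/\Sigma$ is of order $L^{-\sigma}$, while
$$\mathbb P(Y_0=1\,|\,Y_{-i_j-2}=1)\ge w_1(i_j+2)/4$$
stays bounded away from zero as $M\to\infty$. So all $j$-critical strings are internal and satisfy (16). This proves property 1.

Realize all members on one probability space, using the same underlying processes. The samples $X_1^M$ for $\omega$ and for $\omega^{[j]}=(\omega_1,\dots,\omega_{j-1},0,0,\dots)$ coincide unless some $t\in[1,M]$ has $Y_t=1$, $|U_t|\le M^{-2}$ or $\tau_t\ge M$. The probability of this is at most
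$$\frac{M^\sigma+3ML^{\sigma-1}}{3L^\sigma}+\frac1M+M2^{-M},$$
which tends to zero. Enlarge $M$ to make it less than $2^{-j}$. Then almost surely the two samples of size $i_{j+1}$ coincide for all large $j$.

Let $s_j$ be the $j$-critical string whose $V$- and $Z$-coordinates all equal $-1$. It has positive probability for every $\omega$, and it is internal exactly when $\omega_j=1$. Given an estimator, let $\hat\omega_j$ indicate whether it makes $s_j$ a nonleaf node on the sample of size $i_{j+1}$ from $\omega^{[j]}$.

Now let the $\omega_j$ be fair bits, independent of each other and of the underlying processes. Each $\hat\omega_j$ depends only on those processes and on $\omega_1,\dots,\omega_{j-1}$. So the events $\{\hat\omega_j\ne\omega_j\}$ are independent with probability $1/2$, and almost surely infinitely many occur. Since $l(s_j)<K(i_{j+1})$, all but finitely many of these occurrences are errors on the actual sample. By Fubini's theorem, property 2 holds for almost every $\omega$. ∎

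**Proof of Theorem 2.6:** Take $\theta=1$. At stage $j$ put $\kappa=\gamma_j$, $\ell=\lceil\log^2M\rceil$ and $\zeta_j=M^{-2}$. Limits are taken as $M\to\infty$ with the earlier stages fixed, and they are uniform in the later stages.

*Step 1: The stage.* Let $r_k$ be the correlation sequence with spectral density proportional to $w(z)=|1-z|^{\kappa-1}$. Then $r_k\sim C_\kappa k^{-\kappa}$, where $C_\kappa>0$ is continuous in $\kappa$ [12]. The function $h(z)=\sin(\pi\kappa/2)(1-z)^{\kappa-1}$ belongs to $H^1$ and has $|\arg h|\le\pi(1-\kappa)/2$. Consequently $|w-h|\le\cos(\pi\kappa/2)\,w$. As $\int zP_1P_2h=0$, the density $w$ satisfies (9) with $r=\cos(\pi\kappa/2)$.

Let $\xi$ be the centered stationary Gaussian process with covariances $r_k(1-|k|/M^2)_+$. Its spectral measure is a Fejér average of rotations of the previous one, so it also satisfies (9). For Gaussian processes, maximal and linear correlations agree by the Kolmogorov–Rozanov theorem [3, Sec. 7]. Hence $\rho_\xi(1)\le\cos(\pi\kappa/2)$.

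Independently, let $\beta_t$ be i.i.d. Bernoulli with mean $\ell^{-2}$, and let $U'_t$ be i.i.d. uniform on $[-1,1]$. Put
$$H_t=\beta_t\prod_{i=1}^{3\ell}(1-\beta_{t-i}),\qquad\eta_t=\ell^{-2}H_t\big(\mathrm{sgn}\,\xi_t+M^{-\kappa/2}\big),\qquad Y_t^{(j)}=\mathrm{sgn}(\eta_t-U'_t).$$
Call $t$ *active* if $H_t=1$. Active times are more than $3\ell$ apart. For large $M$, $\mathbb EH_0\ge\ell^{-2}/2$ and $|\eta_t|\le\varepsilon:=2\ell^{-2}\le1/2$.

The future of $H$ involves the past of $\beta$ only if $\beta_t=1$ for some $t\in[1,3\ell]$. So $\rho_H(1)\le2\sqrt{3/\ell}$, and $\rho_{Y^{(j)}}(1)\le\cos(\pi\gamma_j/2)$ for large $M$. The process $Y^{(j)}$ is finitely dependent and has full support, and $\mathbb EY_0^{(j)}\ge\ell^{-4}M^{-\kappa/2}/2$. Lemma 3.4 gives (16), ergodicity and $\rho_\infty\le\cos(\pi\gamma/2)$.

Given the past of $X$ and the sequences $\eta$ of all stages, each symbol has probability at least $\frac12\cdot\frac14\cdot\frac14$. This proves property 1.

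*Step 2: The total bias crosses zero.* Put $\Sigma_n=\sum_{t=1}^n\eta_t$. For $n\le2M$,
$$\frac{\ell^2\Sigma_n}{\mathbb EH_0}=\sqrt{2/\pi}\,\sum_{t=1}^n\xi_t+nM^{-\kappa/2}+o_{L^2}(M^{1-\kappa/2}).$$
Indeed, replacing $H_t$ by its mean causes an error of variance $O(M\ell^5)$. The function $\mathrm{sgn}\,x-\sqrt{2/\pi}\,x$ has no Hermite components of degree $0$ or $1$. So the covariances of its values along $\xi$ are bounded by $r_k^2$, and their sum has variance $o(M^{2-\kappa})$.

After normalization, $(\Sigma_M,\Sigma_{2M})$ therefore converges in law to a Gaussian vector with mean $(1,2)$. Its covariance is a positive multiple of that of fractional Brownian motion with index $1-\kappa/2$ at times $1$ and $2$. It is nondegenerate and continuous in $\kappa\in[\gamma/2,\gamma]$. Thus, for large $M$, the event $\{\Sigma_M>0>\Sigma_{2M}\}$ has probability at least $c(\gamma)>0$. On this event, some $n\in[M,2M]$ has $|\Sigma_n|\le\varepsilon$.

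*Step 3: The bias is then small after every string.* Let $\Theta_n(u)$ be the sum of $\eta_t$ over the times counted in $N_n(u\cdot)$. The claim is that, with probability tending to one,
$$|\Theta_n(u)|\le\sqrt{N_n(u\cdot)}\quad\text{for all }u\text{ and all }n\le2M\text{ with }|\Sigma_n|\le\varepsilon.\tag{18}$$

Outside an event of probability $4M^22^{-\ell}$, no word of length $\ell$ occurs twice in $W_1^{2M}$. Then $N_n(u\cdot)\le1$ for $l(u)>\ell$, which settles these strings.

For the shorter strings, define $X'$ by the same construction as $X$, with $G_t$, $\tau_t$ and $Y_t^{(j)}$ replaced by $\min(G_t,\ell)$, $\min(\tau_t,\ell)$ and $\mathrm{sgn}(-U'_t)$. For large $M$, the process $X'$ is stationary, $(\ell+2)$-dependent and independent of $(\xi,H)$. With probability tending to one, it agrees with $X$ at all inactive times of $[1,2M]$.

Condition on $(\xi,H)$. The blocks of $X'$ of length $\ell$ before the active times are then i.i.d. Fix $n$ and $u$ with $l(u)\le\ell$. Let $I_t$ indicate that $u$ precedes $t$ in $X'$, let $q=\mathbb EI_t$, and let $v$ be $q$ times the number of active times in $(\ell,n]$. Summing over these times, Bernstein's inequality gives
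$$\Big|\sum(I_t-q)\Big|\le\sqrt{6\ell v}+3\ell,\qquad\Big|\sum(I_t-q)\eta_t\Big|\le\varepsilon\big(\sqrt{6\ell v}+3\ell\big)$$
outside an event of probability $4e^{-3\ell}$. There are at most $4M\cdot8^\ell$ pairs $(u,n)$, so with probability tending to one these bounds hold for all of them.

The first bound and $\sum I_t\le N_n(u\cdot)$ give $v\le2N_n(u\cdot)+12\ell$. At most one active time lies in $[1,\ell]$. Hence, if $|\Sigma_n|\le\varepsilon$ and $N_n(u\cdot)\ge1$,
$$|\Theta_n(u)|\le3\varepsilon+\varepsilon\big(\sqrt{6\ell v}+3\ell\big)\le C\varepsilon\ell\sqrt{N_n(u\cdot)}.$$
Since $\varepsilon\ell\to0$, this proves (18).

*Step 4: BIC misses a critical string.* Fix a $j$-critical string $s$, and let $\mathcal F_t$ be generated by $X_{-\infty}^t$ and the whole sequence $\eta$. At a time of type $j$, for $a=(a_1,a_2,a_3)$,
$$\big|P_t(a)-\tfrac18(1+a_3B_t\eta_t)\big|\le M^{-2}.$$
If $S\in\mathcal G(s)$ and $|S|\ge2$, then each $u\in S$ determines $B_t$ at the times it precedes. So, for the $n$ covered by (18),
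$$|\Lambda_{[1,n]}(ua)-N_n(u\cdot)/8|\le\sqrt{N_n(u\cdot)}.$$
Use the uniform distribution in (13), together with
$$\frac{(x-y)^2}{2\max(x,y)}\le\Phi(x,y)\le\frac{(x-y)^2}y.$$
This gives
$$\mathrm{Gain}_n(s,S)\le32\sum_{u\in S,\,a\in A}\Phi\big(N_n(ua),\Lambda_{[1,n]}(ua)\big)+C|S|.$$
By Lemma 3.1 with $z=\log\log M$, with probability tending to one the right side is at most $C|S|\log\log M$ for all such $S$ and $n$. This is less than $\frac14|S|\log M$. So $s$ is not a nonleaf node of $\hat T_n^{\rm BIC}$ at the time $n$ found in Step 2, although $s$ is internal and $l(s)<K(n)$.

Choose $M$ so that the exceptional events of Steps 3 and 4 have total probability below $2^{-j}$. The crossing events of different stages are independent and have probabilities at least $c(\gamma)$. The two Borel–Cantelli lemmas give property 2. ∎

## IV. DISCUSSION

Recovery of growing levels under a gap $n^{-\gamma}$ was shown to require no mixing rate and no lower bound on the transition probabilities, provided that $\rho_\infty$ lies below an explicit constant and the level is at most a small multiple of $\log n$. The constant is $\cos(\pi\gamma/2)$ for BIC and $R(\gamma)$ for the best estimator. In neither case can the strict inequality be relaxed over all finite alphabets. On the scale of maximal correlation, this settles the question of [17] about weaker conditions.

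The two thresholds have different causes. BIC uses only the counts of the whole sample, so it can fail when a long fluctuation cancels the evidence. The size of such fluctuations is governed by the Helson–Szegő theorem. The scan estimator keeps evidence found in any interval, so it fails only when the evidence never appears. How long evidence can stay absent is governed by the Hilbert-type inequality (5). Lemma 3.2, which expresses this, does not involve context trees. It complements hitting-time results that assume mixing, such as [1].

Several questions remain open. The examples use eight letters, and smaller alphabets were not treated. The family in Theorem 2.4 does not have its nonzero transition probabilities bounded below. Under that additional assumption, Theorem 2.6 still determines the threshold of BIC, but the optimal threshold is only shown to be at least $R(\gamma)$. Finally, the constant $\alpha$ was not optimized, and the computational cost of the scan estimator was not studied.
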